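# TRUST REGION ALGORITHMS THAT AVERAGE ALL PREVIOUS RATIOS: SHARP CONDITIONS FOR GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Xu proved global convergence of trust region (TR) algorithms whose radius is controlled by an average of a bounded number of reduction ratios, assuming that the Hessian approximations grow at most linearly. We extend their theorem to averages of all previous ratios, for objective functions that are bounded below and have a Lipschitz continuous gradient. Suppose that the ratio of age $i$ has a weight between $\omega_i$ and a fixed multiple of $\omega_i$, where $\sum\omega_i=1$, and let $\tau_3$ be the smallest contraction factor of the radius. Then Powell's growth condition guarantees $\liminf\|g_k\|=0$ throughout the Dai–Xu family if and only if $\sum_{i\le T}\omega_i\tau_3^{-2i}=O(T)$. For every log-convex sequence $\omega$ we determine exactly which nondecreasing bounds on the Hessian approximations guarantee convergence. In particular, convergence under linear growth, which Dai and Xu asserted for the exponential average with parameter $\mu$, is guaranteed exactly when $1-\mu\le\tau_3^2$. It is guaranteed for every $\mu$ if the radius must expand after sufficiently good averages. Explicit rates are also given.

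**Key words:** trust region method, global convergence, averaged ratio, unbounded Hessian approximations, worst-case complexity.

## 1. Introduction

Our subject is the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is smooth. Given an iterate $x_k$ with gradient $g_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, a TR algorithm obtains a trial step $s_k$ from the subproblem

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\qquad\text{s. t. }\ \|d\|\le\Delta_k. \tag{1.2}$$

All norms are Euclidean or spectral. The quality of the step is measured by

$$r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}=\frac{f(x_k)-f(x_k+s_k)}{\phi_k(0)-\phi_k(s_k)}. \tag{1.3}$$

The usual method chooses $\Delta_{k+1}$ from $r_k$ alone. Powell [6] proved that it gives $\liminf\|g_k\|=0$ when $\|B_k\|$ grows at most linearly. His argument rests on the condition

$$\sum_{k=1}^\infty\frac1{M_k}=\infty,\qquad M_k=1+\max_{j\le k}\|B_j\|, \tag{1.4}$$

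which is also used by Toint [8] and by Grapiglia, Yuan and Yuan [3]. Following Leconte and Orban [4], Diouane, Habiboullah and Orban [2] obtained the sharp complexity $O(\varepsilon^{-2/(1-p)})$ for $\|B_k\|=O(k^p)$, $0\le p<1$, and an exponential bound for $p=1$. Rieussec and Bastin [7] prove convergence under (1.4) for a class of radius rules defined by structural conditions. These require a contraction whenever the current ratio is small, and a lower bound on $\Delta_k$ of order $\min_{j\le k}\|g_j\|/M_k$.

Dai and Xu [1] replace $r_k$ in the radius update by a weighted mean $\bar r_k$ of the last $m$ ratios. Their Theorem 3.4 extends Powell's result to this family. The algorithm that they test, however, uses

$$\bar r_1=r_1,\qquad \bar r_k=\mu r_k+(1-\mu)\bar r_{k-1},\qquad 0<\mu<1, \tag{1.5}$$

which involves all previous ratios. Remark 3.2 of [1] asserts without proof that convergence can be established for (1.5) in a similar way.

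There is a real obstacle. Ratios are not bounded below, so one very negative ratio can go on contracting the radius long after the model has become accurate. The lower bound on the radius that underlies the results above may then fail.

We extend Theorem 3.4 of [1] to unbounded memory and show that the conditions obtained are sharp. For (1.5) there are three regimes, according as $1-\mu$ is less than, equal to or greater than $\tau_3^2$, where $\tau_3$ is the smallest contraction factor allowed. Condition (1.4) suffices in the first two. In the third it has to be replaced by $\sum 1/(kM_k)=\infty$, so the assertion in [1] fails there. With bounded $B_k$, the worst-case numbers of iterations needed to reach $\|g_k\|\le\varepsilon$ are $\Theta(\varepsilon^{-2})$, $\Theta(\varepsilon^{-3})$ and $\exp\Theta(\varepsilon^{-2})$, respectively. We know of no earlier proof of convergence, or counter-example, for such averages.

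Section 2 states the algorithm and Section 3 proves the convergence theorem. Section 4 contains the converse results, and Section 5 concludes.

## 2. The Algorithm

We index the weights by age and put

$$\bar r_k=\sum_{i=0}^{k-1}w_{ki}r_{k-i},\qquad w_{ki}\ge0,\qquad\sum_{i=0}^{k-1}w_{ki}=1. \tag{2.1}$$

Apart from the length of this sum, the following algorithm is that of [1].

**Algorithm 2.1**

*Step 1.* Choose $x_1$, $\Delta_1>0$, a symmetric $B_1$, and constants $0<\tau_3<\tau_4<1<\tau_1$ and $0<\tau_2<1$. Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise compute a feasible approximate solution $s_k$ of (1.2).

*Step 3.* Set $x_{k+1}=x_k+s_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Select

$$\Delta_{k+1}\in\begin{cases}[\tau_3\Delta_k,\tau_4\Delta_k]&\text{if }\bar r_k<\tau_2,\\ [\Delta_k,\tau_1\Delta_k]&\text{otherwise.}\end{cases} \tag{2.2}$$

*Step 4.* Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 2.

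Let $\omega_i\ge0$ and $\sum_{i\ge0}\omega_i=1$. The weights are *dominated by* $\omega$ if $w_{ki}\le K\omega_i$ for a constant $K$ and all $0\le i<k$. They *have profile* $\omega$ if in addition $w_{ki}\ge\omega_i$. In either case $\omega_0>0$, because $w_{10}=1$.

Arbitrary weights of memory $m$ are dominated by the uniform distribution on $\{0,\dots,m-1\}$. The rule (1.5) has profile $\omega_i=\mu(1-\mu)^i$. The weights $w_{ki}=\omega_i/\sum_{j<k}\omega_j$ have profile $\omega$ whenever $\omega_0>0$.

The decisive quantity is

$$S(T)=\sum_{i=0}^T\omega_i\tau_3^{-2i},\qquad T=0,1,2,\dots \tag{2.3}$$

We call $\omega$ *log-convex* if all $\omega_i$ are positive and the numbers

$$d_i=\log(\omega_i/\omega_{i+1})$$

are nonincreasing. Summability then gives $d_i>0$, and $\omega_{i+1}/\omega_i$ increases to a limit $\rho\le1$. The function $h(t)=\sum_{i<t}d_i=\log(\omega_0/\omega_t)$ is concave and unbounded, with $h(0)=0$. Geometric sequences and power laws are log-convex.

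One part of our theorem concerns implementations that are obliged to expand the radius. This means that, for some $\tau_0\in(1,\tau_1]$ and $\eta\in[\tau_2,1)$,

$$\Delta_{k+1}\ge\tau_0\Delta_k\qquad\text{whenever }\bar r_k\ge\eta. \tag{2.4}$$

## 3. Convergence of Algorithm 2.1

Throughout this section the weights are dominated by $\omega$, and we make the same assumptions on $f$ and $s_k$ as in [1].

**Assumption A.** *The gradient of $f$ has a Lipschitz constant $L\ge1$, there is an $F$ such that $f(x_1)-f(x_k)\le F$ for all $k$, and for some $c_1\in(0,1]$,*

$$\mathrm{Pred}_k\ge c_1\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}. \tag{3.1}$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $L,F,c_1,\Delta_1,K,\omega$, the parameters of the algorithm and the constants in the stated hypotheses.

In the lemmas we fix $N$ and $\delta\in(0,1]$ such that $\|g_k\|\ge\delta$ for $k\le N$. We write

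$$u_k=\frac{M_k\Delta_k}{\delta},\qquad q_k=\frac{\min\{1,u_k\}}{M_k},\qquad a_k=f(x_k)-f(x_{k+1}),\qquad r_k^+=\max\{r_k,0\}.$$

By (2.2) and (3.1),

$$u_k\ge\Delta_k,\qquad u_{k+1}\ge\tau_3u_k,\qquad q_{k+1}\le\tau_1q_k,\qquad a_k=r_k^+\mathrm{Pred}_k\ge c_1\delta^2q_kr_k^+. \tag{3.2}$$

Moreover, $u_{k+1}\ge u_k$ if $\bar r_k\ge\tau_2$.

**Lemma 3.1.** *Let $A=2L/c_1$. For $k\le N$,*

$$1-r_k\le A\Big(u_k+\frac{u_k^2}{M_k}\Big),\qquad r_k^+\le2+\frac{AM_ka_k}{c_1\delta^2}. \tag{3.3}$$

*Proof.* If $u_k\le1$, then $\mathrm{Pred}_k\ge c_1\delta\Delta_k$ and $|\mathrm{Ared}_k-\mathrm{Pred}_k|\le\frac12LM_k\Delta_k^2$. Hence $|1-r_k|\le Au_k$.

If $u_k>1$, then $\mathrm{Pred}_k\ge c_1\|g_k\|\delta/M_k$ and $-\mathrm{Ared}_k\le\|g_k\|\Delta_k+\frac12L\Delta_k^2$. Hence

$$1-r_k\le u_k+\frac{u_k}{c_1}+\frac{Lu_k^2}{2c_1M_k}.$$

This proves the first inequality. If $u_k\le1/A$, we have just seen that $r_k\le2$. Otherwise $q_k\ge1/(AM_k)$, and the second inequality follows from (3.2). □

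The next lemma plays the role of Powell's summation lemma ([6], or Lemma 3.2 of [1]), but it assumes no lower bound on the radius.

**Lemma 3.2.** *There is a constant $C_0$ such that*

$$\sum_{k\le N}q_k\le C_0\delta^{-2},\qquad u_k\le\exp(C_0M_k\delta^{-2})\quad(k\le N). \tag{3.4}$$

*Proof.* Let $J=\{k\le N:\bar r_k\ge\tau_2\}$, and choose $m$ with $2K\sum_{i>m}\omega_i\le\tau_2/2$. For $i\le m$, (3.2) gives

$$q_kr_{k-i}^+\le\tau_1^m a_{k-i}/(c_1\delta^2).$$

For $i>m$, (3.3) and $q_kM_{k-i}\le1$ give

$$q_kr_{k-i}^+\le2q_k+Aa_{k-i}/(c_1\delta^2).$$

Thus, for $k\in J$,

$$\tau_2q_k\le\sum_{i<k}w_{ki}q_kr^+_{k-i}\le\frac{\tau_2}2q_k+C\delta^{-2}\sum_{i<k}\omega_ia_{k-i}.$$

Since $\sum a_k\le F$, summation yields $\sum_{k\in J}q_k\le C\delta^{-2}$.

Now define

$$\psi_k(t)=\int_0^t\min\Big\{1,\frac1{M_kv}\Big\}\,dv,\qquad\Phi_k=\psi_k(\Delta_k/\delta).$$

The function $\psi_k$ is concave, $\psi_{k+1}\le\psi_k$, and $t\psi_k'(t)=q_k$ at $t=\Delta_k/\delta$. Therefore

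$$\Phi_{k+1}-\Phi_k\le q_k(\Delta_{k+1}/\Delta_k-1).$$

It follows from (2.2) that, for $l\le N+1$,

$$\Phi_l+(1-\tau_4)\sum_{k<l,\ k\notin J}q_k\le\frac{\Delta_1}\delta+(\tau_1-1)\sum_{k\in J}q_k\le C\delta^{-2}.$$

Taking $l=N+1$ proves the first bound. The second holds because $\Phi_k=(1+\log u_k)/M_k$ when $u_k\ge1$. □

The second bound in (3.4) limits how negative an old ratio can be. This is what allows $S(T)$ to be unbounded in the following lemma.

**Lemma 3.3.** *If $S(T)\le K_1(T+1)^\theta$ for all $T$, where $0\le\theta\le1$, then $u_k\ge c\delta^\theta$ for $k\le N$.*

*Proof.* The hypothesis gives $\omega_i\le K_1(i+1)\tau_3^{2i}$. Hence

$$\sum_i\omega_i\tau_3^{-i}\le C,\qquad\sum_{i>T}\omega_i\le C\tau_3^T.$$

Suppose that $\bar r_k<\tau_2$, and put $y=M_k\delta^{-2}\ge1$. For $j=k-i$ we have $\Delta_j\le\tau_3^{-i}\Delta_k$ and $M_j\le M_k$. Together with (3.4), this shows that

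$$u_j\le\tau_3^{-i}u_k,\qquad\frac{u_j^2}{M_j}\le\min\Big\{\tau_3^{-2i}\frac{u_k^2}{M_k},\ e^{2C_0y}\Big\}.$$

Use the first entry of the minimum for $i\le T$ and the second for $i>T$. By (3.3),

$$1-\tau_2<\sum_{i<k}w_{ki}(1-r_{k-i})\le C\Big(u_k+S(T)\frac{u_k^2}{M_k}+\tau_3^Te^{2C_0y}\Big).$$

Take $T=\lceil C_1y\rceil$, where the constant $C_1$ is so large that the last term contributes at most $(1-\tau_2)/2$ for every $y\ge1$. Then $S(T)/M_k\le Cy^\theta/M_k\le C\delta^{-2\theta}$. Consequently

$$u_k+\delta^{-2\theta}u_k^2\ge c,$$

and so $u_k\ge c\delta^\theta$.

We have shown that $u_{k+1}\ge\tau_3c\delta^\theta$ if $\bar r_k<\tau_2$. Otherwise $u_{k+1}\ge u_k$. Since $u_1\ge\Delta_1$, induction completes the proof. □

For longer memories we count the iterations with a large radius. Given a constant $\kappa$ with $0<\kappa\le\min\{1,\Delta_1/\tau_1\}$, let

$$G=\{k\le N:u_k\ge\kappa\},\qquad G_l=|G\cap[1,l]|.$$

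If $k\le N$ and $k\notin G$, then $\Delta_{k+1}\le\tau_1\kappa\le\Delta_1$. This observation and Lemma 3.2 give

$$\sum_{k\in G}\frac1{M_k}\le C\delta^{-2},\qquad\Delta_j\le\Delta_1\tau_1^{G_l}\quad(j\le l+1\le N+1). \tag{3.5}$$

We also use summation by parts in the following form. If each partial sum of $\{\alpha_k\}$ is at most the corresponding partial sum of $\{\alpha_k'\}$, and $\lambda_k\ge0$ is nonincreasing, then $\sum\alpha_k\lambda_k\le\sum\alpha'_k\lambda_k$.

**Lemma 3.4.** *If $\omega$ is log-convex, then*

$$\sum_{1\le i\le\log_2N}\frac{d_i}{M_{2^i}}\le C\delta^{-2}. \tag{3.6}$$

*Proof.* Require also that $\kappa\le(1-\tau_2)/(4A)$, so that $1-r_j\le(1-\tau_2)/2$ for $j\notin G$. Fix $\beta\in(0,1]$ with $\tau_3^\beta\ge1/2$. For an index $i$ in (3.6), write $l=2^i$ and $T=\lfloor\beta i\rfloor$. Call $i$ *regular* if $u_k\ge\kappa\tau_3^{T+1}$ for all $k\le l$.

If $i$ is regular, then $q_k\ge c2^{-i}/M_l$ for $k\le l$. Hence

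$$\frac{d_i}{M_l}\le\frac{d_0}{M_l}\le C\sum_{l/2<k\le l}q_k.$$

By (3.4), the regular indices contribute at most $C\delta^{-2}$.

If $i$ is irregular, let $k+1\le l$ be the first index with $u_{k+1}<\kappa\tau_3^{T+1}$. We have $k\ge1$, because $u_1\ge\kappa$. Also $\bar r_k<\tau_2$ and $u_k<\kappa\tau_3^T$. By (3.2), no index in $[k-T,k]$ belongs to $G$. By (3.5), the number

$$U=\max\{1,\Delta_1\}M_l\tau_1^{G_l}/\delta$$

is an upper bound for $1,u_1,\dots,u_l$. As $\omega$ is decreasing, (3.3) yields

$$\frac{1-\tau_2}2<\sum_{j\in G,\ j\le k}w_{k,k-j}(1-r_j)\le2AK\omega_TG_lU^2.$$

Taking logarithms, we obtain $h(T)\le CX_i$, where

$$X_i=1+\log(1/\delta)+G_{2^i}+\log M_{2^i}.$$

Since $h$ is concave and $i+1\ge T+1\ge\beta(i+1)/2$,

$$h(i+1)\le\frac2\beta\,(h(T)+d_0)\le CX_i.$$

The sequence $X_i$ is nondecreasing. Applying the last bound to the largest irregular $i\le p$, we see that the sum of $d_i$ over the irregular $i\le p$ is at most $CX_p$. Summation by parts, with $X_0=0$, now gives

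$$\sum_{i\text{ irregular}}\frac{d_i}{M_{2^i}}\le C\sum_{i}\frac{X_i-X_{i-1}}{M_{2^i}}\le C\Big(1+\log\frac1\delta+\sum_{k\in G}\frac1{M_k}+\int_1^\infty\frac{dt}{t^2}\Big).$$

By (3.5), this is at most $C\delta^{-2}$. □

**Lemma 3.5.** *If (2.4) holds and $\omega_i\le K_1\lambda^i$ for some $\lambda\in(0,1)$, then $\sum_{k\le N}1/M_k\le C\delta^{-2}$.*

*Proof.* Put $\sigma=\lambda^{1/4}$, and choose a positive integer $\gamma$ with $\sigma^\gamma\le\tau_3$. Take $\kappa$ so small that $2AKK_1\kappa/(1-\sigma^2)\le1-\eta$. Let $E=\{k\le N:\bar r_k<\eta\}$ and $E_l=|E\cap[1,l]|$.

For each $k\in E$ there is an $i<k$ with $u_{k-i}\ge\kappa\sigma^{-i}$. Otherwise (3.3) would give

$$1-\bar r_k\le\sum_iKK_1\sigma^{4i}\cdot2A\kappa\sigma^{-2i}\le1-\eta.$$

By (3.2), $u_{k-i+p}\ge\kappa$ for $0\le p\le i/\gamma$. Thus at least a fraction $1/\gamma$ of the integers in $[k-i,k]$ lie in $G$.

We apply the covering argument familiar from the one-sided maximal inequality. Select the interval belonging to the largest element of $E\cap[1,l]$, then the one belonging to the largest element of $E$ to the left of that interval, and so on. These intervals are disjoint and cover $E\cap[1,l]$. Hence $E_l\le\gamma G_l$.

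By (2.4) and (3.5),

$$\tau_0^{\,l-E_l}\tau_3^{E_l}\le\Delta_{l+1}/\Delta_1\le\tau_1^{G_l}.$$

It follows that $l\le CG_l$ for every $l\le N$. Summation by parts and (3.5) finish the proof. □

We can now state the main result.

**Theorem 3.6.** *Let Assumption A hold, and let the weights be dominated by $\omega$. For each $N$ such that $g_1,\dots,g_N$ are nonzero, put $\delta_N=\min\{1,\|g_1\|,\dots,\|g_N\|\}$.*

*(i) If $S(T)=O((T+1)^\theta)$ with $0\le\theta\le1$, then*

$$\delta_N^{2+\theta}\sum_{k\le N}\frac1{M_k}\le C.$$

*(ii) If $\omega$ is log-convex, then*

$$\delta_N^2\sum_{1\le i\le\log_2N}\frac{d_i}{M_{2^i}}\le C.$$

*(iii) If $\omega_i=O(\lambda^i)$ for some $\lambda\in(0,1)$, and (2.4) holds, then*

$$\delta_N^2\sum_{k\le N}\frac1{M_k}\le C.$$

*In each case, either the algorithm stops at a stationary point, or divergence of the displayed series implies $\liminf_{k\to\infty}\|g_k\|=0$.*

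*Proof.* Take $\delta=\delta_N$. In case (i), Lemma 3.3 gives $q_k\ge c\delta^\theta/M_k$, and we apply (3.4). Cases (ii) and (iii) are Lemmas 3.4 and 3.5. If the series diverges, then $\delta_N\to0$. □

**Remark 3.1.** For finite memory $S$ is bounded, so part (i) with $\theta=0$ contains Theorem 3.4 of [1]. For the usual method it gives the orders of complexity already known from [2].

**Remark 3.2.** Suppose that each $r_j$ in (2.1) is replaced by $\max\{r_j,-R\}$, where $R\ge0$ is fixed. Then the bound in (iii) holds for every dominating sequence $\omega$, without (2.4). Indeed, the proof of Lemma 3.2 is unchanged. Choose $m$ with $(1+R)K\sum_{i>m}\omega_i\le(1-\tau_2)/2$. If $\bar r_k<\tau_2$, then (3.2) and (3.3) give

$$(1-\tau_2)/2\le A(\tau_3^{-m}u_k+\tau_3^{-2m}u_k^2).$$

The induction in Lemma 3.3 then gives $u_k\ge c$ for all $k\le N$, and (3.4) applies.

## 4. Counter-examples and Lower Bounds

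In this section the weights have profile $\omega$, and (2.4) is not imposed. Constants depend only on $K$, $\omega$ and $\tau_1,\dots,\tau_4$. We use the strictly convex quadratics

$$f_\varepsilon(\xi,\zeta)=\tfrac12(\varepsilon^2\xi^2+\zeta^2),\qquad x_1=(2/\varepsilon,0),\qquad0<\varepsilon\le1. \tag{4.1}$$

Every subproblem is solved exactly, so (3.1) holds with $c_1=1/2$ (Powell [5]). Thus Assumption A holds with $L=1$ and $F=2$.

All accepted steps will have the direction $(-1,0)$. The *length* of a group of iterations is the sum of the norms of its accepted steps. While the total length is less than $1/\varepsilon$, we have $g_k=(g,0)$ with $\varepsilon<g\le2\varepsilon$. We derive our estimates under this condition. In each application they keep the total length below $1/\varepsilon$, so the condition holds by induction.

Given $b\ge1$, put $z_k=b\Delta_k^2/(10\varepsilon^2)$. Two kinds of iteration are needed, both with $\|B_k\|\le b$.

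*Short step.* Take $B_k=bI$. Then $s_k=(-t,0)$ with $t=\min\{\Delta_k,g/b\}$, and $gt/2\le\mathrm{Pred}_k\le\mathrm{Ared}_k\le gt$. Hence

$$1\le r_k\le2,\qquad\|s_k\|\le\min\{\Delta_k,2\varepsilon/b\}. \tag{4.2}$$

*Long step,* used only if $z_k\ge5/2$. Take $B_k=\mathrm{diag}(b-\nu,-\nu)$ with $\nu=\varepsilon^2/(b\Delta_k^2)\le1/25$. The solutions of (1.2) have first component $-g/b$ and norm $\Delta_k$. Therefore

$$\mathrm{Pred}_k=\frac{g^2+\varepsilon^2}{2b}\in\Big[\frac{\varepsilon^2}b,\frac{5\varepsilon^2}{2b}\Big],$$

$$\mathrm{Ared}_k=\frac{g^2}b+\frac{(1-\varepsilon^2)g^2}{2b^2}-\frac{\Delta_k^2}2\in\Big[-\frac{\Delta_k^2}2,-\frac{\Delta_k^2}4\Big].$$

The step is rejected, and

$$-5z_k\le r_k\le-z_k. \tag{4.3}$$

Call an initial part of a run *settled* if $\bar r_k\ge\tau_2$ at all later iterations whenever only short steps follow. The empty run is settled. By (4.2),

$$\bar r_k\ge1-K\sum_{j\le k,\ j\text{ long}}\omega_{k-j}(1-r_j). \tag{4.4}$$

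Since $\omega_i\to0$, any finite run becomes settled after sufficiently many further short steps. The number required can be chosen independently of the values of $b$ used in them.

**Lemma 4.1.** *Let $b\ge1$, let $T\ge0$ be an integer, and suppose that*

$$Z\tau_3^{2l}S(l)\ge5,\qquad0\le l\le T. \tag{4.5}$$

*A settled run can be continued by finitely many iterations with $\|B_k\|\le b$, of length at most $C\varepsilon b^{-1}\log(bZ)$, after which the radius is less than*

$$\varepsilon\big(50/(bS(T))\big)^{1/2}.$$

*If $z_k\le Z$ at the start, then the sum of $1-r_j$ over the new long steps is at most $CZ$.*

*Proof.* Note that $Z\ge5$. Take short steps and multiply the radius by $\tau_1$ until $z_k\ge Z$. This is permitted because the run is settled. Let $k_0$ be the index reached. The radii used form a geometric progression below $\varepsilon(10Z/b)^{1/2}$. Those below $2\varepsilon/b$ have sum at most $C\varepsilon/b$, and there are at most $C\log(bZ)$ others. By (4.2), this stage has length at most $C\varepsilon b^{-1}\log(bZ)$.

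From $k_0$ on, take a long step if $z_k\ge5/2$ and a short step otherwise. In both cases $r_k\le5-z_k$, and all earlier ratios are at most $2$. Suppose that the radius was multiplied by $\tau_3$ at iterations $k_0,\dots,k-1$, and put $l=k-k_0$. Since $w_{ki}\ge\omega_i$,

$$\bar r_k\le5-\sum_{i=0}^l\omega_iz_{k-i}=5-z_kS(l).$$

For $l\le T$ the right side is nonpositive by (4.5). For $l>T$ it is nonpositive as long as $z_kS(T)\ge5$. We may therefore keep multiplying the radius by $\tau_3$ until $z_k<5/S(T)$, which gives the stated radius.

The short steps of this stage have geometrically decreasing radii below $5\varepsilon/\sqrt b$, so their length obeys the same bound as before. Finally, if initially $z_k\le Z$, then $z_{k_0}\le\tau_1^2Z$. The last assertion follows by summing $1-r_j\le6z_j$ over the long steps. □

Condition (4.5) always holds for $Z=5\tau_3^{-2T}/\omega_0$. If $\omega$ is nonincreasing, it also holds for $Z=5/\omega_T$, because $\tau_3^{2l}S(l)\ge\omega_l$.

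**Theorem 4.2.** *Let the weights have profile $\omega$, and let $\{b_k\}$ be nondecreasing with $b_k\ge1$. In each of the following cases, Algorithm 2.1 has an infinite run on $f(x)=\frac12\|x\|^2$, $x\in R^2$, with exact subproblem solutions and $\inf_k\|g_k\|>0$.*

*(i) If $S(T)/(T+1)$ is unbounded, there is such a run that satisfies (1.4).*

*(ii) If $\omega$ is log-convex with $\rho>\tau_3^2$, and $\sum_id_i/b_{2^i}<\infty$, there is such a run with $\|B_k\|\le b_k$.*

*(iii) If $\sum_k1/b_k<\infty$, there is such a run with $\|B_k\|\le b_k$.*

*Proof.* Take $\varepsilon=1$. It suffices to keep the total length below $1$. We may choose $\Delta_1$ freely, because scaling $x_1$, the radii and the steps by a common factor leaves all ratios unchanged.

(i) We concatenate cycles with parameters $\alpha_j\in(0,1]$. Consider a cycle with parameter $\alpha$, and let $W$ short steps suffice to settle the preceding run. Choose $T\ge W$ such that $S(T)\ge\alpha^{-3}(T+1)$ and such that $b=(T+1)/\alpha$ exceeds all earlier values of $b$. The cycle has three stages, each using this $b$.

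First take $W$ short steps. Their length is at most $2\alpha$.

Next apply Lemma 4.1 with $Z=5\tau_3^{-2T}/\omega_0$. The length is at most $C(T+1+\log b)/b\le C\sqrt\alpha$.

Finally take $\lceil b\rceil$ short steps without enlarging the radius. Their length is at most $2(50b/S(T))^{1/2}\le C\alpha$.

During the last stage $M_k\le2b$, so each cycle contributes at least $1/2$ to $\sum1/M_k$. If $\sum_j\sqrt{\alpha_j}$ is small enough, the total length is less than $1$.

(ii) Let $t_j$ be the least integer with $h(t_j)\ge2^j$, and put $N_j=2^{t_j}$. Then $h(t_j)\le2^j+d_0$ and $t_j\ge2^j/d_0$. Moreover,

$$\sum_{t_{j-1}\le i<t_j}\frac{d_i}{b_{2^i}}\ge\frac{2^{j-1}-d_0}{b_{N_j}},\qquad\text{so that}\qquad\sum_j\frac{2^j}{b_{N_j}}<\infty. \tag{4.6}$$

Since $\omega_t^{1/t}\to\rho>\tau_3^2$, there is a positive integer $\beta$ such that, for all large $t$,

$$S(\beta t)\ge\omega_{\beta t}\tau_3^{-2\beta t}\ge50\cdot16^t. \tag{4.7}$$

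Fix a large $j_0$. Start with $N_{j_0}$ short steps, using $b=1$ and the constant radius $N_{j_0}^{-2}$. We construct cycles $j=j_0,j_0+1,\dots$ so that, before cycle $j$, the run is settled, it has at least $N_j$ iterations, and its radius is at most $N_j^{-2}$.

In cycle $j$, write $t=t_{j+1}$ and apply Lemma 4.1 with

$$b=\min\{b_{N_j},4^j\},\qquad T=\beta t,\qquad Z=Z_j=5/\omega_{\beta t}.$$

Then $\|B_k\|\le b_k$. Initially $z_k\le4^jN_j^{-4}\le Z_j$, if $j_0$ is large. By (4.7), the resulting radius is less than $N_{j+1}^{-2}$. Complete the cycle with $N_{j+1}$ short steps, using the same $b$ and not enlarging the radius.

Concavity gives $h(\beta t)\le\beta h(t)$, so $\log(bZ_j)\le C2^j$. The length of the cycle is therefore at most

$$C\big(2^j/b_{N_j}+2^{-j}\big)+1/N_{j+1}.$$

By (4.6), the total length is less than $1$ when $j_0$ is large.

It remains to check that the run is settled after cycle $j$. The sum of $1-r_k$ over all long steps so far is at most $CjZ_j$, and $j\le d_0t$. At later iterations these steps have age at least $2^t$. By (4.4), if only short steps follow, then

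$$\bar r_k\ge1-Ct\,\omega_{2^t}/\omega_{\beta t}.$$

If $\rho<1$, then $\omega_{2^t}/\omega_{\beta t}\le\rho^{2^t-\beta t}$ for large $t$. If $\rho=1$, then $\omega_{2^t}\le2^{-t}$ and $1/\omega_{\beta t}=e^{o(t)}$. In both cases the right side tends to $1$, so it exceeds $\tau_2$ when $j_0$ is large.

(iii) This is the phenomenon observed by Powell [6]. Take short steps with $b=b_k$ and a constant radius. The total length is at most $\sum_k\min\{\Delta_1,2/b_k\}$, which is less than $1$ for small $\Delta_1$. □

To combine the two theorems, call a nondecreasing sequence $b_k\ge1$ *safe* if every infinite run that satisfies Assumption A and $\|B_k\|\le b_k$ has $\liminf\|g_k\|=0$.

**Corollary 4.3.** *Let the weights have profile $\omega$.*

*(i) Condition (1.4) implies $\liminf\|g_k\|=0$ for all infinite runs satisfying Assumption A if and only if $S(T)=O(T+1)$.*

*(ii) Let $\omega$ be log-convex. If $\rho\le\tau_3^2$, then $\{b_k\}$ is safe if and only if $\sum_k1/b_k=\infty$. If $\rho>\tau_3^2$, it is safe if and only if $\sum_id_i/b_{2^i}=\infty$.*

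*Proof.* Apply Theorems 3.6 and 4.2. For (ii), note that $M_k\le2b_k$, and that $\rho\le\tau_3^2$ implies $\omega_i\le\omega_0\tau_3^{2i}$, whence $S(T)\le T+1$. □

We now turn to the rates. Fix $\Delta_1$, and let $N(\varepsilon)$ be the largest possible number of iterations before $\|g_k\|\le\varepsilon$ first holds. The maximum is over runs with $\|B_k\|\le1$ that satisfy Assumption A with $L=1$, $F=2$ and $c_1=1/2$.

**Corollary 4.4.** *The entries of Table 4.1 hold, the last column as $\varepsilon\to0$.*

Table 4.1 Exact growth conditions and worst-case complexity

| Weights | $\{b_k\}$ is safe if and only if | $N(\varepsilon)$ |
|---|---|---|
| (1.5), $1-\mu<\tau_3^2$ | $\sum1/b_k=\infty$ | $\Theta(\varepsilon^{-2})$ |
| (1.5), $1-\mu=\tau_3^2$ | $\sum1/b_k=\infty$ | $\Theta(\varepsilon^{-3})$ |
| (1.5), $1-\mu>\tau_3^2$ | $\sum1/(kb_k)=\infty$ | $\exp\Theta(\varepsilon^{-2})$ |
| profile $\omega_i\propto(i+1)^{-p}$, $p>1$ | $\sum1/(i\,b_{2^i})=\infty$ | $\exp\exp\Theta(\varepsilon^{-2})$ |

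*Proof.* For (1.5), $\rho=1-\mu$ and $d_i$ is constant. In the first three rows, $S(T)$ is respectively bounded, equal to $\mu(T+1)$, and exponentially increasing. In the last row, $\rho=1$, $d_i\sim p/i$, and $S(T)$ again increases exponentially.

The middle column follows from Corollary 4.3, with Cauchy's condensation test in the third row. The upper bounds on $N(\varepsilon)$ follow from Theorem 3.6(i) in the first two rows and from Theorem 3.6(ii) in the last two.

For the lower bounds, apply Lemma 4.1 to $f_\varepsilon$ at the first iteration, with $b=1$ and $Z=5/\omega_T$. Choose the largest $T$ with $\log Z\le c\varepsilon^{-2}$, where $c$ is so small that the length is less than $1/(2\varepsilon)$. Continue with short steps without enlarging the radius. Each has norm less than $\varepsilon(50/S(T))^{1/2}$. Hence, for small $\varepsilon$,

$$N(\varepsilon)\ge c\,\varepsilon^{-2}S(T)^{1/2}.$$

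Here $T=\Theta(\varepsilon^{-2})$ in the first three rows, and $T=\exp\Theta(\varepsilon^{-2})$ in the last. □

**Remark 4.1.** Taking $b_k=k$ shows that the assertion in Remark 3.2 of [1] is true exactly when $1-\mu\le\tau_3^2$. For the value $\mu=0.9$ preferred there, this means $\tau_3\ge1/\sqrt{10}$. In particular it excludes $\tau_3=1/4$. By Theorem 3.6(iii), there is no such restriction for an implementation that satisfies (2.4).

## 5. Conclusions

The convergence theorem of Dai and Xu has been extended to averages of all previous ratios. For weights with a given profile, Powell's condition remains sufficient exactly when $S(T)$ grows at most linearly. For log-convex profiles, the safe growth bounds on $B_k$ are completely determined. The $O(\varepsilon^{-2})$ bound for bounded $B_k$ is recovered by forcing expansions, when the weights decay exponentially, or by truncating the ratios from below, when they are dominated by any summable sequence.

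The counter-examples use the full freedom that Algorithm 2.1 allows in choosing $\Delta_k$ and $B_k$. We have not determined whether they can occur when $B_k$ is generated by a particular quasi-Newton formula.
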